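# Network synchronization with an arbitrarily weak adaptive strength for analytic K-mixing oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small a single adaptive coupling strength can be and still synchronize a network of identical chaotic oscillators. We prove that there is no positive threshold when the model is known and the state is measured. The oscillator is real analytic and has a hyperbolic K-mixing invariant measure not carried by an analytic hypersurface. The coupling function is analytic and nondegenerate, and the network is any strongly connected weighted digraph. Then, from almost every state in the basin, finitely many coupling pulses of arbitrarily small height and duration produce complete synchronization.

For invertible linear coupling and strengths of either sign, we prove two further results. If there is a single positive Lyapunov exponent $\chi$, the least strength that keeps a typical state within a fixed small distance of synchrony from time $T$ on is $e^{-\chi T+o(T)}$. Also, an arbitrarily weak sampled feedback maintains approximate synchrony under sufficiently small disturbances. All these conclusions hold for the classical Lorenz oscillator with any nonzero inner coupling matrix. For a stable limit cycle, by contrast, the total coupling needed is at least proportional to the initial phase spread.

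## 1 Introduction

Synchronization of chaotic systems coupled over a network has been studied for three decades (see Wu and Chua 1995, Pecora and Carroll 1998). The standard model is

$$\dot x_i=f(x_i)+c(t)\sum_{j\ne i}a_{ij}\,[g(x_j)-g(x_i)],\qquad i=1,\dots,N,\tag{1}$$

where $x_i\in\mathbb R^n$, $A=(a_{ij})$ is the coupling matrix and the scalar $c$ is the coupling strength. Linear coupling means $g(x)=\Gamma x$. The network synchronizes completely if $E=\max_{i,j}|x_i-x_j|$ tends to zero.

A constant strength must exceed a threshold. For example, let $g(x)=x$, let $A$ be symmetric with largest nonzero eigenvalue $\lambda_2$, and let $\chi$ be the largest Lyapunov exponent of the oscillator. The transverse exponents are negative exactly when

$$c>\chi/|\lambda_2|\tag{2}$$

(Pecora and Carroll 1998). On a ring, this threshold grows like $N^2$.

In (Liu and Chen 2006), the strength grows at a rate quadratic in the synchronization error, and synchronization is proved under a one-sided Lipschitz condition. The question behind that work is how little coupling a large chaotic network needs. Its authors pointed to the control of chaos by small perturbations (Ott, Grebogi and Yorke 1990). They suggested, on numerical evidence, that chaotic oscillators can be synchronized by very weak coupling, unlike periodic ones. Their proofs do not show that the final strength is small.

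Two lines of work bear on this question. In the first, the strength is switched or modulated, which can enlarge the range of stable synchronization or lower the average strength (Schröder et al. 2015, Nazerian et al. 2024, Jeter et al. 2026). These studies rest on linearization at the synchronous state and on simulation.

In the second, small perturbations of a parameter are used to synchronize a pair of systems (Lai and Grebogi 1993, Aston and Bird 1998) or to direct one system to a target (Shinbrot et al. 1990). We borrow the idea of aiming at a stable manifold from Ott, Grebogi and Yorke and from Lai and Grebogi. The idea that targeting takes logarithmic time is due to Shinbrot et al.

The obstacle to using these ideas in (1) is controllability. One number must act on $nN$ variables. The nodes are identical, the graph may be highly symmetric, and the coupling vanishes at synchrony. It is classical that recurrence and a Lie rank condition together give controllability (Lobry 1974), but the rank condition must be verified. For ensembles and symmetric particle systems, controllability is known for generic vector fields (Agrachev and Sarychev 2020, Agrachev and Letrouit 2024). Such results do not decide it for a given oscillator with diffusive coupling.

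In this paper, we show that chaos itself forces the rank condition on every strongly connected network. The oscillator is analytic and chaotic in the sense of Definition 1, and the coupling function is admissible in the sense of Definition 2. It follows that arbitrarily weak nonnegative coupling gives complete synchronization from almost every state in the basin. Under a stronger rank condition, and allowing strengths of either sign, we estimate the least strength needed to meet a deadline and obtain a robust feedback. We prove the stronger condition for all invertible linear couplings and for Lorenz networks. Unlike the scheme of Liu and Chen, ours use knowledge of $f$, $g$ and $A$.

The rest of the paper is arranged as follows. Section 2 contains definitions and lemmas, and Section 3 the main theorems. Section 4 treats the Lorenz oscillator, Section 5 treats periodic oscillators, and Section 6 concludes.

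## 2 Preliminaries

Throughout, $f,g:\mathbb R^n\to\mathbb R^n$ are real analytic, $N\ge2$ and $d=nN$. The matrix $A$ is **irreducible**, with $a_{ij}\ge0$ for $i\ne j$ and zero row sums. Its left kernel is spanned by a vector $\xi$ with $\xi_i>0$ and $\sum_i\xi_i=1$. With $X=(x_1,\dots,x_N)$, system (1) reads

$$\dot X=F(X)+c(t)G(X),\qquad F(X)=(f(x_i))_i,\qquad G_i(X)=\sum_ja_{ij}g(x_j).$$

Let $\phi_t$ and $\Phi_t$ be the flows of $f$ and $F$, and put $\mathrm{ad}_FY=[F,Y]=DY\,F-DF\,Y$. For an analytic field $Y$ and small $t$,

$$D\Phi_t(X)^{-1}Y(\Phi_tX)=\sum_{k\ge0}\frac{t^k}{k!}\,\mathrm{ad}_F^kY(X).\tag{3}$$

Hence, if a linear space of analytic fields is preserved by $\mathrm{ad}_F$, its spaces of values are preserved by $D\Phi_t$.

A subset of a Euclidean space is *thin* if some nonzero analytic function on the whole space vanishes on it. Thin sets have zero volume.

**Definition 1.** The oscillator $f$ is *chaotic* if its flow preserves a probability measure $\mu$, with compact support $\Lambda$, such that:

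- **(C1)** $(\phi_1,\mu)$ is a K-system of positive entropy (for example, a nontrivial Bernoulli system);
- **(C2)** zero is a simple Lyapunov exponent of $\mu$;
- **(C3)** $\Lambda$ is not thin.

By (C2), the Oseledets splitting has the form $\mathcal E^s\oplus\mathbb Rf\oplus\mathcal E^u$. By (C3), applied to one variable at a time, an analytic identity that holds $\mu^N$-almost everywhere holds on all of $\mathbb R^d$.

**Definition 2.** Let $V$ be the span of all differences $g(x)-g(x')$. The coupling function $g$ is *admissible* if:

- **(G1)** $Dg(x)$ has image $V$ for some $x$;
- **(G2)** the vectors $\mathrm{ad}_f^kv(x)$, with $v\in V$ constant and $k\ge0$, span $\mathbb R^n$ for some $x$.

**Remark 1.** Both conditions hold if $Dg$ is invertible at one point. This covers the linear couplings of (Liu and Chen 2006), and their nonlinear couplings whenever these are analytic.

**Definition 3.** Let $\mathcal R$ be the set where the Lie algebra generated by $F$ and $G$ spans $\mathbb R^d$. Let $\mathcal R_1\subset\mathcal R$ be the set where $F,G,\mathrm{ad}_FG,\mathrm{ad}_F^2G,\dots$ span $\mathbb R^d$. The network is *accessible* if $\mathcal R\neq\emptyset$, and *linearly controllable* if $\mathcal R_1\neq\emptyset$.

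**Definition 4.** Given $\varepsilon>0$, a *pulse train* is a strength $c$ that equals $0$ or $\varepsilon$ on each of $d$ consecutive intervals. Their lengths $\tau_1,\dots,\tau_d$ are positive and have sum $|\tau|<\varepsilon$. Let $\Pi(X,\tau)$ be the state reached from $X$ at the end of the train. The train is *regular at* $X$ if $\det D_\tau\Pi(X,\tau)\ne0$.

For $y\in\Lambda$, let $W^s(y)$ be the set of $x$ such that $|\phi_tx-\phi_ty|\to0$ exponentially as $t\to\infty$. The next lemma collects known facts. Those usually stated on compact manifolds apply after cutting off $f$ far from $\Lambda$.

**Lemma 1.** *Assume (C1).*

1. (Rokhlin and Sinai 1961) *All finite powers of $(\phi_1,\mu)$ are mixing. For every finite partition $\mathcal P$, the $\sigma$-algebra $\bigcap_q\bigvee_{k\ge q}\phi_k\mathcal P$ is trivial.*
2. (Ledrappier and Young 1985) *A measurable union of sets $W^s(y)\cap\Lambda$ lies in the Pinsker $\sigma$-algebra modulo null sets, so it has measure $0$ or $1$. The conditional measures on stable and unstable manifolds have no atoms.*
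3. (Pesin theory; see Barreira and Pesin 2007) *Let $\chi_{\min}$ and $\chi_{\max}$ be the smallest and largest positive exponents, and let $0<\gamma<\chi_{\min}$. For almost every $y$,*
$$\|D\phi_t(\phi_sy)\|\le C(y)e^{(\chi_{\max}+\gamma)t+\gamma s},\qquad s,t\ge0.$$
*There are a constant $C$ and a compact set $\Lambda_\gamma$ of positive measure with the following properties. The local discs $W^s_{\rm loc}(y)$ and $W^u_{\rm loc}(y)$, tangent to $\mathcal E^s(y)$ and $\mathcal E^u(y)$, vary continuously with $y\in\Lambda_\gamma$ in the $C^1$ topology. For $t\ge0$,*
$$|\phi_tw-\phi_ty|\le C|w-y|\ \text{ on }W^s_{\rm loc}(y),\qquad |\phi_{-t}w-\phi_{-t}y|\le Ce^{-(\chi_{\min}-\gamma)t}\ \text{ on }W^u_{\rm loc}(y).$$

The sets $\mathcal R$ and $\mathcal R_1$ are open and invariant. If $f$ is chaotic and one of them is nonempty, then its complement is thin. It therefore meets $\Lambda^N$, and it has full $\mu^N$-measure by ergodicity.

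**Lemma 2.** *Assume (C1).*

1. *If $n=3$, then (C2) and (C3) hold.*
2. *There is a closed set $\mathcal B\supset\Lambda$ such that $\overline{W^s(y)}=\mathcal B$ for $\mu$-almost every $y$.*

**Proof:** 1. Ruelle's inequality for $\phi_1$ and $\phi_{-1}$ gives a positive and a negative exponent. The flow direction gives a zero exponent, so (C2) holds.

Let an analytic function $h$ vanish on $\Lambda$. By Lemma 1(2), almost every point is accumulated by $\Lambda$ along both its stable and its unstable curve. So $dh$ vanishes on $\mathcal E^s$, $\mathcal E^u$ and $f$, and hence $dh=0$ on $\Lambda$. By induction, all derivatives of $h$ vanish on $\Lambda$. Thus $h\equiv0$.

2. For an open ball $O$, the set $\{y\in\Lambda:W^s(y)\cap O\ne\emptyset\}$ is a countable union of closed sets. It has measure $0$ or $1$ by Lemma 1(2), and measure $1$ if $O$ meets $\Lambda$. Now let $O$ run through a countable base. ∎

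We call $\mathcal B$ the *basin* of $\mu$, and call $y$ *typical* if $\overline{W^s(y)}=\mathcal B$.

**Remark 2.** If $\mu$ is a hyperbolic SRB measure, then $\mathcal B$ has positive volume by absolute continuity of the stable lamination. For the Lorenz attractor, $\mathcal B$ contains the whole basin of attraction (Section 4).

The next lemma is of a kind familiar from the theory of algebraic hulls (Zimmer 1984). We give a direct proof.

**Lemma 3.** *Assume (C1), and let $u$ and $v$ range over two finite powers of $(\Lambda,\mu)$. Let $B(u)$ be measurable invertible matrices. If $S(u,v)$ is a measurable family of complex subspaces with $S(\phi_1u,\phi_1v)=B(u)S(u,v)$, then $S$ is almost everywhere independent of $v$.*

**Proof:** By ergodicity, $\dim S$ is constant. Passing to an exterior power, we may suppose that $S$ is a line. Take independent copies $v_1,v_2,\dots$ of $v$, and let $s_i$ span $S(u,v_i)$.

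For each $k$, the dimension of the span of $s_1,\dots,s_k$ is invariant, hence almost surely constant. Let $r$ be its maximum over $k$. By exchangeability, any given $r$ of the vectors are independent with positive probability, hence almost surely. We must show that $r=1$.

Suppose $r\ge2$. For distinct $i,j\le4$, put $[ij]=\det(s_i,s_j,s_5,\dots,s_{r+2})\ne0$, computed in the common span. The cross ratio

$$\rho=\frac{[13][24]}{[14][23]}$$

depends only on the lines and is invariant, so it is almost surely constant. Exchanging $v_3$ and $v_4$ gives $\rho=1/\rho$. Exchanging $v_2$ and $v_3$ gives $\rho=1-\rho$, by the identity $[12][34]-[13][24]+[14][23]=0$. These two equations are incompatible. ∎

**Lemma 4.**

1. *Every $X_*\in\mathcal R$ has regular pulse trains with $|\tau|$ arbitrarily small.*
2. *Suppose a train is regular at $X_*$ and ends at $Y_*$. Then every $X$ near $X_*$ is steered to every $Y$ near $Y_*$ by a regular train whose lengths are analytic in $(X,Y)$.*
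3. *Let $X_*\in\mathcal R_1\cap\Lambda^N$. Then every $X$ near $X_*$ is steered to every $Y$ near $\Phi_1X_*$, in a time $1+s$, by a strength $c$. The pair $(s,c)$ is analytic in $(X,Y)$, and*
$$|s|+\sup|c|\le C\big(|X-X_*|+|Y-\Phi_1X_*|\big).$$

**Proof:** Part 1 is the theorem of (Krener 1974) for the fields $F$ and $F+\varepsilon G$. Part 2 is the implicit function theorem. For part 3, the derivative of the end point with respect to $(s,c)$ at $(0,0)$ is

$$(s,c)\mapsto D\Phi_1(X_*)\Big(sF(X_*)+\int_0^1c(t)\,D\Phi_t(X_*)^{-1}G(\Phi_tX_*)\,dt\Big).$$

By (3), this map is onto, even when $c$ is restricted to polynomials of some fixed degree. The implicit function theorem applies again. ∎

## 3 Main Results

### 3.1 Controllability by the coupling strength

The flow acts on complex row vectors by $P_t(x)p=p\,D\phi_t(x)^{-1}$, and componentwise on $N$-tuples of row vectors. An *invariant family* is a measurable family of subspaces preserved by this action. An *eigenform* with exponent $\lambda\in\mathbb C$ is a measurable row vector $Z(x)$ such that

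$$Z(\phi_tx)\,D\phi_t(x)=e^{\lambda t}Z(x).\tag{4}$$

Identities between measurable objects hold almost everywhere, for each $t$. Before differentiating an expression that is smooth in $t$, we use the identity for rational $t$ and extend it by continuity.

The key lemma shows that any failure of linear controllability produces a very special eigenform of a single oscillator.

**Lemma 5.** *Let $f$ be chaotic and $g$ admissible. Let $H(X)\ne0$ be an invariant family over $\Lambda^N$ that annihilates $F(X)$ and $G(X)$. Then there is a nonzero eigenform $Z$, with exponent $\lambda$, such that:*

1. *$(\xi_1Z(x_1),\dots,\xi_NZ(x_N))\in H(X)$;*
2. *for each $v\in V$, $Z(x)v$ is an affine function of $g(x)$;*
3. *$Zf=0$, and $\mathrm{Re}\,\lambda$ is a nonzero Lyapunov exponent of $\mu$.*

**Proof:** Subtracting $g(0)$ from $g$ does not change $G$, so we suppose that $g$ takes values in $V$. By (C3), the differences of $g$ over any set of full measure span $V$.

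*Step 1: one node.* Let $Q(x)$ be an invariant family over $\Lambda$. We claim that

$$Q(x_i)G_i(X)=0\ \Longrightarrow\ Q(x)V=0\ \Longrightarrow\ Q=0.\tag{5}$$

For the first implication, choose $j\ne i$ with $a_{ij}>0$ and vary $x_j$ alone. For the second, invariance gives $Q(x)D\phi_t(x)^{-1}V=0$. Hence $Q(x)$ annihilates every $\mathrm{ad}_f^kv(x)$. By (G2) and (C3), these vectors span $\mathbb R^n$ on a set of positive measure. Since $\dim Q$ is constant, $Q=0$.

*Step 2: separation of variables.* For $I\subset\{1,\dots,N\}$, let $H_I(X)$ consist of those $p\in H(X)$ with $p_i=0$ for $i\notin I$. Its dimension is constant. Choose a minimal $I$ with $H_I\ne0$.

By minimality, $p\mapsto p_i$ is injective on $H_I$ for each $i\in I$. By Lemma 3, its image $Q_i(x_i)$ depends only on $x_i$. By (5), $I$ is not a singleton, and we may suppose that $1,2\in I$.

For $j\in I\setminus\{1\}$, the correspondence $p_1\mapsto p_j$ is an isomorphism $L_j:Q_1(x_1)\to Q_j(x_j)$ that intertwines the actions of $P_t$. Lemma 3, applied to its graph, shows that $L_j$ depends only on $(x_1,x_j)$. In the same way, the map

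$$L_2(x_1,x_2)^{-1}L_2(x^*,x_2):Q_1(x^*)\to Q_1(x_1)$$

does not depend on $x_2$. Fix $x^*$ outside a null set and call this map $\Psi_1(x_1)$. Put $\Psi_2(x_2)=L_2(x^*,x_2)$. Then $L_2=\Psi_2\Psi_1^{-1}$, and the intertwining relation becomes

$$\Psi_1(\phi_tx_1)^{-1}P_t(x_1)\Psi_1(x_1)=\Psi_2(\phi_tx_2)^{-1}P_t(x_2)\Psi_2(x_2).$$

The two sides depend on independent variables, so they equal a constant operator $C_t$ on $Q_1(x^*)$. The $C_t$ form a measurable, hence continuous, one-parameter group. So there are $q\ne0$ and $\lambda$ with $C_tq=e^{-\lambda t}q$.

Then $Z_1=\Psi_1q$ is a nonzero eigenform with exponent $\lambda$. For the other $j\in I$, put $Z_j=L_jZ_1$. The line spanned by $(1,Z_j)$ is invariant under $e^{-\lambda t}\oplus P_t(x_j)$. By Lemma 3, $Z_j$ depends only on $x_j$, and it too is an eigenform with exponent $\lambda$. Put $Z_j=0$ for $j\notin I$. We have $(Z_i(x_i))_i\in H(X)$, and therefore

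$$\sum_{i,j}a_{ij}Z_i(x_i)\,g(x_j)=0.\tag{6}$$

*Step 3: solution of (6).* Fix $i$, and choose $j\ne i$ with $a_{ij}>0$. Subtract two instances of (6) that differ only in the value of $x_j$. This shows that $Z_i(x_i)(g(x_j)-g(x_j'))$ is an affine function of $g(x_i)$. Such differences span $V$. Hence

$$Z_i(x)v=(M_ig(x)+b_i)\cdot v,\qquad v\in V,$$

where $M_i$ is a linear map of $V\otimes\mathbb C$, $b_i\in V\otimes\mathbb C$, and the dot product is bilinear.

Now (6) is an analytic identity, so it holds everywhere. By (G1), the image of $g$ contains an open subset of $V$. Thus

$$\sum_{i,j}a_{ij}(M_iu_i+b_i)\cdot u_j=0\qquad\text{for all }u_1,\dots,u_N\in V.$$

The linear terms give $\sum_ia_{ij}b_i=0$. Since $a_{ii}\ne0$, the terms quadratic in $u_i$ show that $M_i$ is skew. The mixed terms then give $a_{ij}M_i=a_{ji}M_j$. Summing over $i$ and using the zero row sums, we get $\sum_ia_{ij}M_i=0$.

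So for each $j$, the eigenform $\sum_ia_{ij}Z_i(x)$ annihilates $V$. It vanishes by (5). The left kernel of $A$ is spanned by $\xi$, so $Z_i=\xi_iZ$ for a nonzero eigenform $Z$. This proves assertions 1 and 2.

*Step 4: the exponent.* Since $H$ annihilates $F$, we have $\sum_i\xi_i(Zf)(x_i)=0$. The $x_i$ are independent, so $Zf$ is constant, and the constant is zero.

By (4) and recurrence, $Z(x)$ lies in the Oseledets space of $P_t$ with exponent $-\mathrm{Re}\,\lambda$. Hence $\mathrm{Re}\,\lambda$ is an exponent of $\mu$. If it were zero, $Z$ would annihilate $\mathcal E^s\oplus\mathcal E^u$ as well as $f$, which is impossible. ∎

**Theorem 1.** *Let $f$ be chaotic, let $N\ge2$, and let $A$ be irreducible.*

1. *If $g$ is admissible, the network is accessible.*
2. *If $g(x)=\Gamma x$ with $\Gamma$ invertible, the network is linearly controllable.*

**Proof:** 1. Let $\mathcal D(X)$ be the space of values at $X$ of the Lie algebra generated by $F$ and $G$. Let $H$ be its complex annihilator, which is an invariant family. Suppose that $H\ne0$.

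We first show that the field $F^1(X)=(f(x_1),0,\dots,0)$ takes values in $\mathcal D$ almost everywhere. The family $H$ is the sum of its intersections with the Oseledets spaces. The intersection with exponent zero is trivial, since otherwise Lemma 5 would find in it a vector with nonzero exponent. The other intersections annihilate $F^1$, which has exponent zero.

Let $r$ be the maximum of $\dim\mathcal D$ on $\mathbb R^d$. It is attained on an open invariant set $O$ with thin complement, so $\mu^N(O)=1$. For any $Y_1,\dots,Y_r$ in the Lie algebra, $F^1\wedge Y_1\wedge\dots\wedge Y_r$ vanishes almost everywhere, hence identically. Thus, locally on $O$, the field $F^1$ is a combination of elements of the Lie algebra with analytic coefficients. It follows that $[F^1,G]\in\mathcal D$ on $O$.

Now let $\Omega(X)=(\xi_iZ(x_i))_i\in H(X)$ be given by Lemma 5. In the identity $\Omega G=0$, replace $x_1$ by $\phi_tx_1$, use (4), and differentiate at $t=0$:

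$$\lambda\xi_1Z(x_1)G_1(X)+\Omega(X)[F^1,G](X)=0.$$

The second term vanishes and $\lambda\ne0$. Hence $Z(x_1)G_1(X)=0$, and (5) gives $Z=0$. This contradiction shows that $H=0$.

2. Suppose the network is not linearly controllable. Apply Lemma 5 to the annihilator of $F$ and all the $\mathrm{ad}_F^kG$. Here $V=\mathbb R^n$, so $Z(x)^T=Bx+b$ for a complex matrix $B$.

By (C3), the identity $Zf=0$ holds everywhere, and so does the derivative of (4) at $t=0$. They give

$$f^TB+Z\,Df=0,\qquad f^TB^T+Z\,Df=\lambda Z.$$

With $S=B-B^T$, we obtain

$$Sf(x)=\lambda(Bx+b).\tag{7}$$

Since $\lambda\ne0$, the image of $S$ contains that of $B$, and hence that of $B^T=B-S$. So $B^T=SR$ for some matrix $R$, which gives $B=-R^TS$.

Therefore $u=Sx$ obeys the closed affine equation $\dot u=\lambda(b-R^Tu)$. The constants and the components of $u$ span a finite-dimensional invariant subspace of $L^2(\mu)$. By mixing, $u$ is constant almost everywhere. Then $S=0$ by (C3), and $Z=0$ by (7). This is a contradiction. ∎

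### 3.2 Complete synchronization with an arbitrarily weak strength

Let $\mathcal U_\varepsilon$ be the set of states from which some regular pulse train ends in $\mathcal B^N$. It is open by Lemma 4(2).

**Theorem 2.** *Let $f$ be chaotic, $g$ admissible and $A$ irreducible, and let $\varepsilon>0$.*

1. *The set $\mathcal U_\varepsilon$ contains Lebesgue almost every point of $\mathcal B^N$. It also contains every interior point of $\mathcal B^N$ outside a thin set that does not depend on $\varepsilon$.*
2. *Let $X(0)\in\mathcal U_\varepsilon$, and let $y_1,\dots,y_N$ be typical. There is a pulse train such that, with $c=0$ afterwards,*
$$|x_i(t)-\phi_{t-|\tau|}\,y_i|\to0\quad\text{exponentially},\qquad i=1,\dots,N.$$

*In particular, taking $y_1=\dots=y_N$, the network is completely synchronized by a strength that satisfies $0\le c\le\varepsilon$ and vanishes for $t\ge\varepsilon$.*

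**Proof:** 1. By Theorem 1, the complement of $\mathcal R$ is thin. By Lemma 4(1), every point of $\mathcal R$ interior to $\mathcal B^N$ lies in $\mathcal U_\varepsilon$.

Suppose that $S=(\mathcal B^N\cap\mathcal R)\setminus\mathcal U_\varepsilon$ has positive volume. Let $X_*\in S$ be a density point, and let $O$ be a small ball about it. Take trains regular at $X_*$ with $|\tau|\to0$. By analyticity, each sufficiently short one is regular at almost every point of $O$.

The maps $\Pi(\cdot,\tau)$ tend to the identity in $C^1(O)$, so $1_S\circ\Pi(\cdot,\tau)\to1_S$ in $L^1(O)$. For small $|\tau|$, a subset of $S\cap O$ of positive volume is therefore mapped into $S\subset\mathcal B^N$. Almost every point of this subset lies in $\mathcal U_\varepsilon$, a contradiction.

2. Varying the lengths of a regular train, we reach an open set that meets $\mathcal B^N$. It meets the dense subset $W^s(y_1)\times\dots\times W^s(y_N)$ of $\mathcal B^N$. Choose the train that ends at such a point. ∎

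**Remark 3.** Taking the $y_i$ equal within prescribed groups gives any cluster pattern, whatever the symmetries of the graph. Theorem 2 does not conflict with (2), because it does not make the synchronous state Lyapunov stable. It requires exact data. Errors are treated in Section 3.4.

### 3.3 The least strength for a given deadline

Fix $0<\delta<\operatorname{diam}\Lambda$ and an initial state $X_0$. Let $c_\delta(T)$ be the infimum of $\sup_t|c(t)|$ over measurable strengths, of either sign, for which $E(X(t))\le\delta$ for all $t\ge T$. We draw $X_0$ from $\mu^N$, which describes oscillators that have been running independently.

**Theorem 3.** *Let $f$ be chaotic and the network linearly controllable. For $\mu^N$-almost every $X_0$,*

$$-\chi_{\max}\le\liminf_{T\to\infty}\frac{\log c_\delta(T)}T\le\limsup_{T\to\infty}\frac{\log c_\delta(T)}T\le-\chi_{\min}.$$

*In particular, if there is a single positive exponent $\chi$, as is always the case for $n=3$, then*

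$$c_\delta(T)=e^{-\chi T+o(T)}.\tag{8}$$

**Proof:** By Birkhoff's theorem, the successive visit times $k_j$ of $\Phi_kX_0$ to a set of positive measure satisfy $k_{j+1}/k_j\to1$. Fix a small $\gamma>0$.

*Upper bound.* Choose $z$ in the support of $\mu|_{\Lambda_\gamma}$ at which the Oseledets splitting exists. Consider the disc

$$D=\{\phi_\theta w:\ |\theta|<\rho,\ w\in W^s_{\rm loc}(z),\ |w-z|<\rho\}.$$

For small $\rho$, all forward images of $D$ have diameter at most $\delta$. By (C2), $D$ crosses $W^u_{\rm loc}(z)$ transversally at $z$. So $W^u_{\rm loc}(y)$ meets $D$ for all $y$ in a neighbourhood $\Lambda'$ of $z$ in $\Lambda_\gamma$, and $\mu(\Lambda')>0$.

For large $T$, there is $k\in[(1-\gamma)T,T-1]$ with $\Phi_kX_0=(y_1,\dots,y_N)\in(\Lambda')^N$. Choose $w_i\in W^u_{\rm loc}(y_i)\cap D$ and put $Y=\Phi_{1-k}(w_1,\dots,w_N)$. By Lemma 1(3),

$$|Y-\Phi_1X_0|\le Ce^{-(\chi_{\min}-\gamma)k}.$$

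Almost every $X_0$ lies in $\mathcal R_1$. By Lemma 4(3), a strength of this order steers $X_0$ to $Y$ in time $1+s$, with $|s|<1$. Set $c=0$ afterwards. All nodes lie in $D$ at time $k+s\le T$, so

$$c_\delta(T)\le C'e^{-(\chi_{\min}-\gamma)(1-\gamma)T}.$$

*Lower bound.* Fix $\delta'\in(\delta,\operatorname{diam}\Lambda)$. For large $T$, there is $k\in[T,(1+\gamma)T]$ with $E(\Phi_kX_0)>\delta'$. Suppose that $\sup|c|\le e^{-(\chi_{\max}+5\gamma)k}$. Put

$$a=\chi_{\max}+\gamma,\qquad h(t)=e^{-2\gamma k+a(t-k)},\qquad u(t)=X(t)-\Phi_tX_0.$$

As long as $t\le k$ and $|u|\le h$ on $[0,t]$, variation of constants and Lemma 1(3) give

$$|u(t)|\le Ce^{\gamma k}\int_0^te^{a(t-s)}\big(\sup|c|+h(s)^2\big)\,ds\le C'e^{-\gamma k}h(t).$$

For large $k$, the right side is less than $h(t)$, so $|u|\le h$ on all of $[0,k]$. Hence $|u(k)|\le e^{-2\gamma k}$ and $E(X(k))>\delta$. This shows that $c_\delta(T)\ge e^{-(\chi_{\max}+5\gamma)(1+\gamma)T}$.

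Letting $\gamma\to0$ along a sequence completes the proof. ∎

**Remark 4.** In (2), a larger Lyapunov exponent demands more coupling. In (8), it demands less. The exponential rate in (8) does not depend on $N$, $A$ or $g$, although the $o(T)$ term does.

### 3.4 Adaptive strength under persistent errors

Consider the perturbed network

$$\dot X=F(X)+c(t)G(X)+w(t),\qquad |w(t)|\le\eta.\tag{9}$$

On bounded solutions, the disturbance $w$ includes small mismatches between the oscillators. A *sampled law* reads the state at discrete times, with an error of at most $\eta$. From each reading, it determines the next sampling time and the strength until then.

**Theorem 4.** *Let $f$ be chaotic, $g$ admissible and $A$ irreducible. Let $\varepsilon,\delta>0$, and let $\mathcal C\subset\mathcal U_\varepsilon$ be compact.*

1. *Suppose $\Lambda$ meets the interior of $\mathcal B$. There are $\eta>0$ and a sampled law with $c\in\{0,\varepsilon\}$ such that every solution of (9) starting in $\mathcal C$ has $E\le\delta$, except on a set of times of upper density at most $\delta$.*
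2. *Suppose the network is linearly controllable. There are $\eta>0$, $T_0$ and a sampled law with $|c|\le\varepsilon$ such that every solution of (9) starting in $\mathcal C$ has $E\le\delta$ for all $t\ge T_0$.*

**Proof:** In both cases, we construct an open set $O$, a point $Y$ and a time $m>0$ with three properties:

- **(L1)** Every $X\in O$ is steered to $Y$ by an allowed strength whose parameters are analytic in $X$.
- **(L2)** $\Phi_mY\in O$.
- **(L3)** Every point of $\mathcal U_\varepsilon$ is brought into $O$ by a pulse train followed by uncoupled motion.

These determine the law. By (L3), continuity and compactness, a finite list of strengths brings all of $\mathcal C$ into a compact set $O'\subset O$, even with small errors. The first reading selects a strength from this list. Enlarge $O'$ to contain a neighbourhood of $\Phi_mY$.

At each later reading $\hat X$, apply the strength that would steer $\hat X$ to $Y$, and then set $c=0$ for time $m$. By Gronwall's inequality, the true solution stays within $C\eta$ of the unperturbed solution from $\hat X$ during this cycle. The latter ends at $\Phi_mY$. So for small $\eta$, the next sampled state lies in $O'$ again, and the cycle repeats forever. It remains to construct unperturbed cycles on which $E\le\delta/2$ for the required times.

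*Case 1.* Choose $X_*\in\Lambda^N\cap\mathcal R$ interior to $\mathcal B^N$. A short regular train from $X_*$ ends at some $Y_*\in\mathcal B^N$. Lemma 4(2) gives products of balls $O=\prod O_i$ and $O^+=\prod O_i^+$, centred at $X_*$ and $Y_*$, such that (L1) holds for every $Y\in O^+$. Property (L3) follows from Theorem 2, with $(y_1,\dots,y_N)$ generic for $\mu^N$.

We now choose $Y$. By Lemma 2, for some $\ell$ the following set has positive measure:

$$S=\{z\in\Lambda:\ \text{each }O_i^+\text{ contains an }x\text{ with }|\phi_tx-\phi_tz|\le\ell e^{-t/\ell}\text{ for all }t\ge0\}.$$

Let $\mathcal P$ be a finite partition of $\Lambda$ refining $\{S,\Lambda\setminus S\}$, whose atoms keep diameter below $\delta/4$ under $\phi_t$ for $0\le t\le1$. Let $\tilde O_i$ be the ball concentric with $O_i$ of half the radius. It has positive measure.

By Lemma 1(1) and reverse martingale convergence, there is an integer $q$ with the following property. Any set in $\bigvee_{k\ge q}\phi_k\mathcal P$ that misses one of the $\tilde O_i$ has measure less than $\mu(S)/N$.

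Let $m>q$ be an integer. For each $i$, the atoms of $\bigvee_{k=0}^{m-q}\phi_{-k}\mathcal P$ that miss $\phi_{-m}\tilde O_i$ then have total measure less than $\mu(S)/N$. So some atom contained in $S$ contains points $z_1,\dots,z_N$ with $\phi_mz_i\in\tilde O_i$.

Let $Y\in O^+$ have as its $i$-th component a point of $O_i^+$ attached to $z_i$ by the definition of $S$. For large $m$, (L2) holds, and

$$E(\Phi_tY)\le\delta/4+2\ell e^{-t/\ell},\qquad0\le t\le m-q.$$

Thus the time per cycle during which $E>\delta/2$ is bounded independently of $m$. Taking $m$ large proves assertion 1.

*Case 2.* Choose a recurrent point $y$ whose orbit is dense in $\Lambda$, and such that $\phi_\theta y$ is typical for almost every $\theta$. The analytic map

$$(\theta_1,\dots,\theta_N)\mapsto(\phi_{\theta_1}y,\dots,\phi_{\theta_N}y)$$

has dense image in $\Lambda^N$, so its image meets $\mathcal R_1$. By analyticity, almost every $\theta\in\mathbb R^N$ is mapped into $\mathcal R_1$.

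Taking such a $\theta$ small, we obtain a recurrent point $X_*\in\mathcal R_1\cap\Lambda^N$ with typical components and $E(\Phi_tX_*)\le\delta/4$ for all $t$. Put $Y=\Phi_1X_*$, and let $O$ be a small ball about $X_*$. Lemma 4(3) gives (L1), with $|c|\le\varepsilon$ and $E\le\delta/2$ during the steering. Recurrence gives (L2). Theorem 2, with the components of $X_*$ as targets, gives (L3). ∎

## 4 Example 1: Lorenz's Oscillator

The uncoupled system is

$$\dot x=10(y-x),\qquad\dot y=28x-y-xz,\qquad\dot z=xy-\tfrac83z.$$

We use the following published results.

- The system has a singular hyperbolic attractor $\Lambda$ (Tucker 2002).
- This attractor is the support of a unique SRB measure $\mu$ (Araújo et al. 2009).
- The measure $\mu$ is Bernoulli (Luzzatto, Melbourne and Paccaut 2005, Theorem 2 and Section 2).
- The local stable discs of the points of $\Lambda$ contract exponentially, vary continuously, and cover a neighbourhood of $\Lambda$ (Araújo and Melbourne 2019, Proposition 2.8 and Theorem 5.1).

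**Theorem 5.** *The Lorenz oscillator is chaotic, and $\mathcal B$ contains the basin of attraction of $\Lambda$. Let $g$ be analytic and nonconstant and satisfy (G1); for example, let $g(x)=\Gamma x$ with any $\Gamma\ne0$. Then $g$ is admissible, and the network is linearly controllable for every $N\ge2$ and every irreducible $A$. Consequently, all conclusions of Theorems 2, 3 and 4 hold.*

**Proof:** The oscillator is chaotic by Lemma 2(1). Suppose $p$ is attracted to $\Lambda$. Then $\phi_tp$ lies on the stable disc of some $q\in\Lambda$, for some $t$. Approximate $q$ by points $q'\in\Lambda$ with $\phi_{-t}q'$ typical, and pull their discs back by $\phi_t$. This shows that $p\in\mathcal B$.

*Admissibility.* For a constant vector $v\ne0$, put $\Delta_v=\det(v,\,Df\,v,\,\mathrm{ad}_f^2v)$, and recall that $Df\,v=-\mathrm{ad}_fv$. Direct computation gives:

- the cubic part of $\Delta_v$ is $v_1x^2\big[(v_2^2+v_3^2)x+v_1v_2y+v_1v_3z\big]$;
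- if $v_1=0$, the coefficient of $x^2$ in $\Delta_v$ is $-10v_3(v_2^2+v_3^2)$;
- $\Delta_{(1,0,0)}=y(10z-56)/3$ and $\Delta_{(0,1,0)}=-520x/3$.

So $\Delta_v\not\equiv0$ for every $v\neq0$, and (G2) holds.

*An arithmetic constraint.* Suppose the network is not linearly controllable. Let $Z$ and $\lambda$ be given by Lemma 5. Fix $v\in V\setminus\{0\}$ and write $\Delta=\Delta_v$.

The function $Zv$ agrees almost everywhere with an analytic function $\psi$. Differentiating (4) gives $Z\,\mathrm{ad}_f^kv=(\partial_f-\lambda)^k\psi$, where $\partial_f$ is the derivative along $f$. By Cramer's rule, $\Delta Z$ agrees almost everywhere with a nonzero analytic row vector $U$. By (4) and (C3),

$$\Delta\,(\partial_fU+U\,Df)-(\partial_f\Delta)\,U=\lambda\Delta U\quad\text{on }\mathbb R^3.\tag{10}$$

Consider an equilibrium with distinct eigenvalues $\nu=(\nu_1,\nu_2,\nu_3)$, and expand (10) in complex eigencoordinates. Order monomials by degree and then lexicographically. Let $\alpha$ be the exponent of the first monomial of $\Delta$. Let $\beta$ be the exponent of the first monomial of $U$, occurring in component $k$. Comparing coefficients gives $\lambda=(\beta-\alpha)\cdot\nu+\nu_k$. So $\lambda$ is an integer combination of the eigenvalues.

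At the origin, the eigenvalues are $-8/3$ and $(-11\pm\sqrt{1201})/2$. Hence $\lambda\in\mathbb Q(\sqrt{1201})$.

At $(\sqrt{72},\sqrt{72},27)$, they are the roots of $3s^3+41s^2+304s+4320$. This cubic is increasing, and its real root $\nu_1$ lies strictly between $-14$ and $-41/3$. It therefore has no rational root, and $\nu_1$ has degree three over $\mathbb Q$.

Write $\lambda=\sum_km_k\nu_k$ with integers $m_k$. Since $\lambda$ is real, $m_2=m_3$, and so $\lambda=(m_1-m_2)\nu_1-\frac{41}3m_2$. Since $\nu_1\notin\mathbb Q(\sqrt{1201})$, we conclude that

$$\lambda\in\tfrac{41}3\mathbb Z.\tag{11}$$

*Bounds on the exponents.* The function $W=y^2+(z-28)^2$ satisfies $\dot W\le-2\big(W-\frac{16}{15}28^2\big)$. Hence $W<29^2$ on $\Lambda$.

In the coordinates $(\kappa x,y,z)$ with $\kappa^2=2.9$, the symmetric part of $Df$ on $\Lambda$ differs from $\mathrm{diag}(-10,-1,-\frac83)$ by a matrix of norm at most $\frac12(10\kappa+29/\kappa)=\sqrt{290}$. So the negative exponent satisfies $\chi^-\ge-10-\sqrt{290}>-82/3$.

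The divergence is $-41/3$, so $\chi^++\chi^-=-41/3$. Since $\chi^+>0$,

$$0<\chi^+<\tfrac{41}3,\qquad-\tfrac{82}3<\chi^-<-\tfrac{41}3.$$

By Lemma 5, $\lambda$ equals $\chi^+$ or $\chi^-$. This contradicts (11). ∎

**Remark 5.** Theorem 5 includes coupling through a single variable. It also includes the componentwise function $s+\tanh s$ simulated in (Liu and Chen 2006). For the Chen and Rössler oscillators with invertible $\Gamma$, Theorems 1–3 and 4(2) apply to any compactly supported invariant measure satisfying (C1). We do not prove that their numerically observed attractors are the supports of such measures. The piecewise linear Chua circuit is not analytic and is not covered.

## 5 Example 2: Periodic Oscillators

In Theorem 2, the total coupling $\int_0^\infty c\,dt$ is less than $\varepsilon^2$. An elementary phase estimate shows that this is impossible near a stable cycle.

Let $f$ have an exponentially stable cycle of period $T$. Let $\psi$ be its asymptotic phase, with values in $\mathbb R/T\mathbb Z$. It is smooth near the cycle and satisfies $\partial_f\psi=1$ (Guckenheimer 1975).

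**Theorem 6.** *For any $g$ and $A$, there are a neighbourhood $U$ of the cycle and a constant $\kappa>0$ with the following property. Every strength that completely synchronizes a state $X(0)\in U^N$ satisfies*

$$\int_0^\infty|c(t)|\,dt\ge\kappa\max_{i,j}\operatorname{dist}\big(\psi(x_i(0)),\psi(x_j(0))\big).$$

**Proof:** Take a smooth Lyapunov function $W$ for the cycle such that $\{W\le2\}$ is a compact neighbourhood on which $\psi$ is smooth and $\partial_fW\le0$. Put $U=\{W<1\}$. Let $C>0$ bound $|dW\,G_i|$ and $|d\psi\,G_i|$ on $\{W\le2\}^N$.

If $\int|c|<1/C$, no node leaves $\{W\le2\}$. Each phase difference then changes by at most $2C\int|c|$, and it must tend to zero. Phase distances are at most $T/2$, so $\kappa=\min\{1/(2C),\,2/(CT)\}$ works in all cases. ∎

## 6 Conclusions

In this paper, we considered analytic oscillators that are chaotic in the sense of Definition 1, with admissible coupling on any strongly connected network. An arbitrarily weak strength, adapted to the state, completely synchronizes almost every state in the basin. For linearly controllable networks with one positive exponent, the least signed strength that achieves approximate synchrony by a deadline typically decays at the rate of that exponent. The hypotheses hold for the classical Lorenz system. In terms of total coupling, this establishes the contrast between chaotic and periodic oscillators suggested by Liu and Chen.

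The schemes need the model and measurements of the full state. We have not estimated how the transient and the tolerance $\eta$ depend on $N$, and we expect both to deteriorate as $N$ grows. Under persistent errors, Theorem 4 allows either rare bursts or negative values of $c$. We make no claim when both are forbidden.
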